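\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hq}{\widehat{q}_{n,\alpha}}
\newcommand{\hes}{\widehat{es}_{n,\alpha}}
\newcommand{\pinv}{\psi_{\alpha}^{\leftrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Asymptotics for quantile and expected shortfall\\ from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{ZH} on the joint limit law of the
minimum contrast estimators of a quantile and the associated expected shortfall.
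The theorem is obtained in its full generality, which allows non-standard rates
and non-normal limits for the quantile. The proof evaluates one supporting-line
inequality at two points. At a point approaching the quantile it yields the limit
of the quantile estimator, and at the quantile itself it linearises the estimator
of the expected shortfall. The probabilistic tools are the bivariate central limit
theorem, Chebyshev's inequality and Slutsky's lemma. The argument also covers
several levels and strongly mixing observations.
\end{abstract}

\section{Introduction}

The downside risk of a portfolio is usually reported through a low quantile of its
profit, the value-at-risk, or through the mean profit in the tail below that
quantile, the expected shortfall (ES). \citet{FZ} found scoring functions whose
expectation is minimised by the two quantities together, so that the pair can be
estimated by minimising an average score.

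The behaviour of the sample quantile depends on the local shape of the distribution
function $F$. A positive derivative at the quantile gives a linear expansion and a
normal limit \citep{Bahadur,Ghosh}. Without it, other rates and other limit laws
appear; see \citet{Smirnov} and \citet{Knight98,Knight02}.

Tail averages are less sensitive. Their asymptotic normality does not require a
density, as shown by \citet{Stigler} for trimmed means and by \citet{BJPZ} for the
ES. The simplest proof of this marginal statement that we know is due to
\citet{WZ}; see also \citet{GWZ}. It converts integrated quantile functions into
integrated distribution functions, bounds the conversion error by a product, and
then invokes the consistency of the sample quantile.

The joint limit law under Smirnov's general condition was found by
\citet[Theorem~4]{ZH}, who treat the pair as an M-estimator with two different
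rates. Their proof combines a rate theorem with a nuisance parameter, a bracketing
maximal inequality, weak convergence of two contrast processes, a comparison lemma
for minimisers, Smirnov's classification of the possible limits, and the
argmax-continuity theorem.

Here we derive the whole theorem from the elementary inequality \eqref{eq:key}
below, which says that a concave function lies under its supporting lines. The
ingredients have precedents. The concave function is that of \citet{RU}, and its
link with the scores of Fissler and Ziegel is explained by \citet{FK}. For the
plug-in estimators, \eqref{eq:key} is the lower-tail form of the product bound in
\citet[Corollary~2.1]{WZ}. That an empirical optimal value behaves like the
empirical criterion at the true optimiser is familiar from stochastic programming
\citep{Shapiro}. Turning an event for a sample quantile into one for the empirical
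distribution function is the classical method used by \citet{Smirnov}, and our
variance bound is the one in \citet{Ghosh}. Our contribution is the short route:
the inequality can be read off the score directly, for every minimiser, and it
then controls both coordinates and their dependence, with no preliminary result on
either estimator.

Section~\ref{sec:est} defines the estimators and states the inequality.
Section~\ref{sec:limit} contains the limit theorem and its version for several
levels. In Section~\ref{sec:disc} we compare the argument with the earlier ones and
treat dependent data. The proofs are in Section~\ref{sec:proofs}.

Throughout, $Y,X_1,X_2,\ldots$ have distribution function $F$, and the $X_i$ are
independent unless stated otherwise. We write
\[
\E_n[f(Y)]=\frac1n\sum_{i=1}^n f(X_i),\qquad F_n(x)=\E_n[1_{Y\le x}],\qquad
x^+=\max(x,0),
\]
and $\Rightarrow$ stands for weak convergence.

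\section{Estimating quantile and expected shortfall by minimum contrast}
\label{sec:est}

Let $\E|Y|<\infty$ and fix $\alpha\in(0,1)$. With
$F^{-1}(u)=\inf\{x: F(x)\ge u\}$, the quantile and the ES at level $\alpha$ are
\[
q_\alpha=F^{-1}(\alpha),\qquad es_\alpha=\frac1\alpha\int_0^\alpha F^{-1}(u)\,du .
\]
We keep the standing hypothesis of \citet{ZH}.

\medskip
\noindent\textbf{Assumption.} At the point $q_\alpha$, the function $F$ is
continuous and strictly increasing.
\medskip

In particular $F(q_\alpha)=\alpha$. The scores under consideration are
\begin{equation}\label{eq:score}
S(x_1,x_2;y)=\big(1+\alpha^{-1}G(x_2)\big)(1_{y\le x_1}-\alpha)(x_1-y)
+G(x_2)(x_2-y)-\mathcal G(x_2),
\end{equation}
where $\mathcal G'=G$, $G'>0$ and $G>-\alpha$. The last condition follows from the
normalisation $G(-\infty)=0$ in \citet{ZH}. It is also necessary: otherwise
$1+\alpha^{-1}G(x_2)<0$ for some $x_2$, and the score tends to $-\infty$ as
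$x_1\to\infty$. The estimator is any measurable choice
\begin{equation}\label{eq:est}
(\hq,\hes)\in\argmin_{(x_1,x_2)\in\R^2}\E_n[S(x_1,x_2;Y)] .
\end{equation}
We describe it by means of the function
\[
H_n(x)=x-\alpha^{-1}\,\E_n[(x-Y)^+] .
\]
This function is concave with right derivative $1-F_n/\alpha$, so it attains its
maximum, and its smallest maximiser is the sample quantile.

\begin{prop}\label{prop:key}
The minimisers in \eqref{eq:est} are the pairs in which $\hq$ maximises $H_n$ and
$\hes=H_n(\hq)$. Each of them satisfies, for all $x\in\R$,
\begin{equation}\label{eq:key}
0\;\le\;\alpha\big(\hes-H_n(x)\big)\;\le\;(\hq-x)\big(\alpha-F_n(x)\big),
\end{equation}
and in particular
\begin{equation}\label{eq:sign}
\{F_n(x)>\alpha\}\subset\{\hq\le x\}\subset\{F_n(x)\ge\alpha\}.
\end{equation}
\end{prop}

The first assertion corresponds to Proposition~1 of \citet{ZH}, and we prove it
again. All assertions hold for every sample, with or without ties.

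\section{Joint limit theory for quantile and expected shortfall}\label{sec:limit}

There are two further hypotheses. The first is Smirnov's condition on the local
behaviour of $F$, and the second concerns the lower tail.

\medskip
\noindent\textbf{Assumption [A]:} For some positive constants $a_n\to\infty$, the
limit
\[
\psi_\alpha(t)=\lim_{n\to\infty}\sqrt n\,\big(F(q_\alpha+t/a_n)-F(q_\alpha)\big)
\]
exists in $[-\infty,\infty]$ for every $t\in\R$, and $\psi_\alpha(t)\to\pm\infty$
as $t\to\pm\infty$.

\medskip
\noindent\textbf{Assumption [B]:} The moment $\E[1_{Y\le0}\,Y^2]$ is finite.
\medskip

Under [A], the function $\psi_\alpha$ is non-decreasing and $\psi_\alpha(0)=0$. Its
generalised inverse
\begin{equation}\label{eq:inv}
\pinv(w)=\begin{cases}
\inf\{u\le0:\psi_\alpha(u)\ge w\}, & w<0,\\
0, & w=0,\\
\sup\{u\ge0:\psi_\alpha(u)\le w\}, & w>0,
\end{cases}
\end{equation}
is real-valued and non-decreasing. The main result reads as follows.

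\begin{theorem}[{\citealp[Theorem~4]{ZH}}]\label{thm:main}
If \textup{[A]} and \textup{[B]} hold, then
\[
\big(a_n(\hq-q_\alpha),\ \sqrt n\,(\hes-es_\alpha)\big)\Rightarrow
\big(\pinv(W_1),\,W_2\big),
\]
where $(W_1,W_2)$ is a centred normal vector with covariance matrix
\[
\Sigma=\begin{pmatrix}
\alpha(1-\alpha) & (1-\alpha)(q_\alpha-es_\alpha)\\
(1-\alpha)(q_\alpha-es_\alpha) & \Var\big((q_\alpha-Y)^+/\alpha\big)
\end{pmatrix}.
\]
\end{theorem}

\begin{remark*}
The function $\psi_\alpha$ may have flat pieces, jumps and infinite values, and
$\pinv(W_1)$ may have atoms. The proof does not need to know which functions
$\psi_\alpha$ can occur.
\end{remark*}

\begin{remark*}
The proof shows, in \eqref{eq:rem}, that $\sqrt n\,(\hes-es_\alpha)$ exceeds a
centred linear statistic by a non-negative term of order $O_\Prob(1/a_n)$. For
$\alpha=1/2$ and $F(x)=(1+(x-1)^3)/2$ on $[0,2]$ one has $a_n=n^{1/6}$. This is in
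line with the positive and slowly decaying bias that \citet[Table~2]{ZH} observe
in simulations from this distribution.
\end{remark*}

The same argument gives their result for several levels.

\begin{theorem}[{\citealp[Theorem~5]{ZH}}]\label{thm:multi}
Assume \textup{[B]}, and let the standing assumption and \textup{[A]} hold at each
of the levels $\alpha_1,\ldots,\alpha_k$, with rates $a_{1,n},\ldots,a_{k,n}$. Then
\[
\Big(a_{m,n}(\widehat q_{n,\alpha_m}-q_{\alpha_m}),\
\sqrt n\,(\widehat{es}_{n,\alpha_m}-es_{\alpha_m})\Big)_{m\le k}
\Rightarrow
\Big(\psi_{\alpha_m}^{\leftrightarrow}(W_{m,1}),\,W_{m,2}\Big)_{m\le k},
\]
where $(W_{m,1},W_{m,2})_{m\le k}$ is centred normal and has the covariance matrix
of the vector
$\big(1_{Y\le q_{\alpha_m}},\,(q_{\alpha_m}-Y)^+/\alpha_m\big)_{m\le k}$.
\end{theorem}

\citet{ZH} write out the entries of this matrix. In their formula for
$\Cov(W_{s,2},W_{t,2})$, the product
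$(es_{\alpha_s}-q_{\alpha_s})(es_{\alpha_t}-q_{\alpha_t})$ should carry a minus
sign, as comparison with $\Sigma$ for $s=t$ confirms.

\section{Conclusions and discussion}\label{sec:disc}

The two rates in Theorem~\ref{thm:main} cause difficulty when both estimators are
treated as the location of an optimum. By Proposition~\ref{prop:key}, they are the
location and the height of the maximum of one concave function on the line. The
rates then meet only through the factor $1/a_n$ in \eqref{eq:rem}, and none of the
six tools of the original proof listed in the introduction is required.

The proof also needs less than a proof assembled from the later literature. Such a
proof would identify $\hes$ with an integral of the empirical quantile function,
establish the conversion bound of \citet{WZ}, and prove that the sample quantile is
consistent. This gives the second coordinate. Since marginal limits do not
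determine the joint law, the argument of \citet{Smirnov} or \citet{Knight02} would
then still have to be carried out jointly with that coordinate. In our proof the
empirical quantile function never appears, the conversion is replaced by the single
line \eqref{eq:support}, and there is no consistency step. The quantile is handled
by the sign of the same inequality, for all minimisers at once.

\citet{ZH} raise the question of dependent data. Independence enters our proof only
in the central limit theorem \eqref{eq:clt} and the variance bound \eqref{eq:var},
and both have standard substitutes. Let $(X_i)$ be strictly stationary with strong
mixing coefficients $\gamma_j$, and suppose that, for some $\delta>0$,
\[
\sum_{j\ge1}\gamma_j^{\delta/(2+\delta)}<\infty,\qquad
\E[1_{Y\le0}\,|Y|^{2+\delta}]<\infty .
\]
At this mixing rate, the theorem of \citet{Ibragimov} states that if $\E f(Y)=0$
and $\E|f(Y)|^{2+\delta}<\infty$, then $\sqrt n\,\E_n[f(Y)]$ has a centred normal
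limit whose variance, possibly zero, is the sum of all autocovariances of
$(f(X_i))$. By the Cram\'er--Wold device, \eqref{eq:clt} holds with $\Sigma$
replaced by the long-run covariance matrix of
$(1_{X_i\le q_\alpha},(q_\alpha-X_i)^+/\alpha)$. The bound $p_n$ in \eqref{eq:var}
becomes $p_n+2\sum_{j\ge1}\min(p_n,\gamma_j)$, which tends to zero by dominated
convergence. Hence Theorem~\ref{thm:main} holds with the long-run covariance
matrix, provided that its first diagonal entry is positive.

\section{Proofs}\label{sec:proofs}

We drop the index $\alpha$ and write $q$, $es$, $\psi$, $\widehat q_n$ and
$\widehat{es}_n$.

\subsection{Proof of Proposition \ref{prop:key}}

Since $(1_{y\le x}-\alpha)(x-y)=(x-y)^+-\alpha x+\alpha y$, averaging
\eqref{eq:score} gives
\[
\E_n[S(x_1,x_2;Y)]
=\alpha\,\E_n[Y]-\big(\alpha+G(x_2)\big)H_n(x_1)+x_2\,G(x_2)-\mathcal G(x_2).
\]
As $\alpha+G>0$, minimising over $x_1$ means maximising $H_n$, whatever $x_2$ is.
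The derivative in $x_2$ is $G'(x_2)(x_2-H_n(x_1))$, so the unique minimiser over
$x_2$ is $H_n(x_1)$. This proves the first assertion and the left half of
\eqref{eq:key}. For the right half, take $z=\widehat q_n$ in
\begin{equation}\label{eq:support}
\alpha H_n(z)\le\alpha z-\E_n[(z-Y)1_{Y\le x}]
=\alpha H_n(x)+(z-x)\big(\alpha-F_n(x)\big).
\end{equation}
The product in \eqref{eq:key} is thus non-negative, which gives the first inclusion
in \eqref{eq:sign}. If $\widehat q_n\le x$, it also gives $F_n(x')\ge\alpha$ for
all $x'>x$, and the second inclusion follows as $x'\downarrow x$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Put $T_n=a_n(\widehat q_n-q)$ and $T=\psi^{\leftrightarrow}(W_1)$.

\medskip
\noindent\textbf{Step 1} \textsl{The central limit theorem.}
\smallskip

We have $\E[1_{Y\le q}]=\alpha$ and
$\E[(q-Y)^+]=\int_0^\alpha(q-F^{-1}(u))\,du=\alpha(q-es)$. The vector
$(1_{Y\le q},(q-Y)^+/\alpha)$ is square integrable by [B], and the product of its
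coordinates equals the second one. So it has mean $(\alpha,q-es)$ and covariance
matrix $\Sigma$. The central limit theorem, applied to its negative, gives
\begin{equation}\label{eq:clt}
(U_n,V_n):=\sqrt n\,\big(\alpha-F_n(q),\ H_n(q)-es\big)\Rightarrow(W_1,W_2).
\end{equation}

\medskip
\noindent\textbf{Step 2} \textsl{The inequality at $x=q+t/a_n$.}
\smallskip

Fix $t,s\in\R$ with $\Prob(T=t)=\Prob(W_2=s)=0$, and let
$\Psi_n=\sqrt n\,\big(F_n(q+t/a_n)-F_n(q)\big)$. Up to sign, $\sqrt n\,\Psi_n$ is
binomial with success probability $p_n=|F(q+t/a_n)-F(q)|$. By [A] and the
continuity of $F$ at $q$,
\begin{equation}\label{eq:var}
\E[\Psi_n]\to\psi(t),\qquad \Var(\Psi_n)\le p_n\to0 .
\end{equation}
Chebyshev's inequality shows that $\Psi_n\to\psi(t)$ in probability, also when
$\psi(t)=\pm\infty$. At $x=q+t/a_n$, relation \eqref{eq:sign} reads
\begin{equation}\label{eq:sandwich}
\{U_n<\Psi_n\}\subset\{T_n\le t\}\subset\{U_n\le\Psi_n\}.
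\end{equation}
Intersect these events with $\{V_n\le s\}$. Since $W_1$ has no atoms,
\eqref{eq:clt} and Slutsky's lemma give the same limit for the two outer
probabilities; for infinite $\psi(t)$ use instead that $(U_n)$ is tight. Therefore
\begin{equation}\label{eq:cdf}
\Prob(T_n\le t,\ V_n\le s)\to\Prob(W_1\le\psi(t),\ W_2\le s).
\end{equation}
As $\psi$ is non-decreasing with $\psi(0)=0$, definition \eqref{eq:inv} shows that
$W_1<\psi(t)$ implies $T\le t$, and that $W_1>\psi(t)$ implies $T\ge t$. The events
$\{W_1\le\psi(t)\}$ and $\{T\le t\}$ thus agree outside the null set
$\{W_1=\psi(t)\}\cup\{T=t\}$, and the limit in \eqref{eq:cdf} is
$\Prob(T\le t,\,W_2\le s)$. Only countably many values of $t$ and of $s$ were
excluded, so
\begin{equation}\label{eq:joint}
(T_n,V_n)\Rightarrow(T,W_2).
\end{equation}

\medskip
\noindent\textbf{Step 3} \textsl{The inequality at $x=q$.}
\smallskip

At $x=q$, inequality \eqref{eq:key} multiplied by $\sqrt n/\alpha$ reads
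\begin{equation}\label{eq:rem}
0\le\sqrt n\,(\widehat{es}_n-es)-V_n\le\frac{T_n\,U_n}{\alpha\,a_n}.
\end{equation}
The sequences $(U_n)$ and $(T_n)$ are tight by \eqref{eq:clt} and \eqref{eq:joint},
and $a_n\to\infty$. So the right-hand side tends to zero in probability, and by
Slutsky's lemma we may replace $V_n$ by $\sqrt n\,(\widehat{es}_n-es)$ in
\eqref{eq:joint}. \qed

\subsection{Proof of Theorem \ref{thm:multi}}

Give the quantities above an index $m$ for the level $\alpha_m$. The central limit
theorem in $\R^{2k}$ yields \eqref{eq:clt} jointly in $m$. Choose $t_m,s_m$ as in
Step~2, so that \eqref{eq:var} and \eqref{eq:sandwich} hold for each $m$.
Intersecting the events over $m$, we obtain as before
\[
\Prob(T_{m,n}\le t_m,\ V_{m,n}\le s_m\text{ for all }m)\to
\Prob\big(\psi_{\alpha_m}^{\leftrightarrow}(W_{m,1})\le t_m,\ W_{m,2}\le s_m
\text{ for all }m\big).
\]
Thus \eqref{eq:joint} holds jointly in $m$, and Step~3 applies to each level
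separately. \qed

\end{document}
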